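# Locally Differentially Private Reinforcement Learning with Linear Action-Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service that is personalized by reinforcement learning (RL) normally sees its users' entire trajectories. Local differential privacy (LDP) removes the need to trust the service, but existing LDP guarantees for RL rest on a tabular or parametric model of the transitions. We show that it suffices for the action-value function of every policy to be linear in known $d$-dimensional features. Under this assumption we give an $\varepsilon$-LDP algorithm in which each user sends one bit. Its regret over $K$ episodes of length $H$ is $\mathrm{poly}(d,H,\log K)\sqrt K/\varepsilon$, whatever the numbers of states and actions. A lower bound shows that the dependence on $K$ and $\varepsilon$ is optimal up to logarithmic factors. To our knowledge, this class was not previously known to be learnable under LDP from polynomially many episodes. The result is statistical: the polynomial has large degree, and one step of the server uses exhaustive search.

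## 1 Introduction

Function approximation allows RL to operate in very large state spaces. In recommendation or medical treatment, these states describe people, and a trajectory is a sensitive record. *Local differential privacy* (Kasiviswanathan et al., 2011; Duchi et al., 2018) protects such a record from everyone, including the learner. Each user runs the policy on her own device and releases only a randomized message.

Garcelon et al. (2021) showed that tabular Markov decision processes (MDPs) can be learned under LDP with regret of order $\sqrt K/\varepsilon$. Liao, He and Gu (2021) asked whether local privacy is compatible with linear function approximation. For linear mixture MDPs they proved an upper bound of order $K^{3/4}$ and a lower bound of order $\sqrt K$, and they conjectured that the gap reflects a real difference from the tabular case. Their method estimates a $d$-dimensional model of the transitions.

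Value-based RL tries to avoid such a model. A standard assumption there is *linear $Q^\pi$-realizability*: every policy has a linear action-value function. This class strictly contains linear MDPs. It is learnable without privacy (Weisz et al., 2023), whereas linearity of the optimal action values alone is not enough (Weisz et al., 2021). However, the published online algorithms for stochastic transitions evaluate stored trajectories against a continuum of nonlinear hypotheses. LDP does not permit this, and the loss can be exponential, as it is for parity functions (Kasiviswanathan et al., 2011). This leads to the following question:

> *Are linear action values enough for locally private RL, and can the tabular rate $\sqrt K/\varepsilon$ be retained?*

We show that the answer to both parts is yes. The obstacle is exploration. Transitions are linear only into *live* states, where the choice of action matters, and an unknown subspace determines which states are live. Dynamic programming can be trusted only for exploration rewards close to this subspace.

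To find such rewards, we predict an earlier randomized action from a later state and calibrate the predictor against polynomially many moments. Calibration forces the predictions at live states towards the hidden subspace. Users cannot reveal their predictions. But the property we need says that a nonnegative low-degree moment is small, so *every* synthetic data set with the same moments inherits it. The server fits such a data set and uses its points as exploration rewards.

The contributions are as follows.

- We give an $\varepsilon$-LDP algorithm, LDP-CE (calibrate and eliminate), with regret $\mathrm{poly}(d,H,\log K)\sqrt K/\varepsilon$ in every linear $Q^\pi$-realizable MDP with i.i.d. initial states. It needs no simulator, coverage condition or eigenvalue condition.
- We complement it with a lower bound $\Omega(\min\{HK,dH^2\sqrt K/\varepsilon\})$, proved by standard methods.

**Notation.** We write $[n]=\{1,\dots,n\}$. For vectors, matrices and tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the entrywise Euclidean norm and inner product. The supremum norm of a function is $\|\cdot\|_\infty$, and $e_l$ is a coordinate vector. For a vector $y$ we put $\bar y=(1,y)$. Ties are broken by a fixed rule.

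## 2 Related Work

**Reinforcement Learning with Linear Action Values.** Linear $Q^\pi$-realizable MDPs were first learned with simulators (Lattimore et al., 2020; Yin et al., 2022). Weisz et al. (2023) obtained polynomial sample complexity online. Their insight, which we use, is that the MDP becomes linear once states with nearly equivalent actions are skipped. Mhammedi (2024) gave an algorithm based on a cost-sensitive classification oracle. Ke et al. (2026) obtained $\sqrt K$ regret efficiently for deterministic transitions. None of these algorithms is private.

**Locally Private Bandits.** For linear contextual bandits, the $K^{3/4}$ regret of Zheng et al. (2020) was improved to $\sqrt K$ by Li et al. (2024). Chen and Rakhlin (2025) and Chen et al. (2025) obtained this rate with polynomial dependence on $d$. These works show that absolute first moments of the features govern private regression, and our widths follow that principle. The general decision-making bounds of Chen and Rakhlin depend on the size of the model class, which here grows with the state space.

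**Differentially Private RL.** Tabular LDP bounds were refined by Qiao and Wang (2023) and Richard (2026). Qiao and Wang list even the linear MDP case as open. Luyo et al. (2021) also obtained $K^{3/4}$ regret for linear mixture MDPs. For linear MDPs (Ngo et al., 2022) and general function classes (He and Zhou, 2026), the published guarantees concern joint differential privacy, in which the server sees raw trajectories.

## 3 Preliminaries

### 3.1 Markov Decision Processes

**Episodic Markov Decision Processes.** An MDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$ and a horizon $H$. Its transition kernels, its rewards $r_h(s,a)\in[0,1]$ and its initial distribution are unknown. A *policy* is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. We write $\mathbb E^\pi$ for expectation over its trajectory, $Q_h^\pi,V_h^\pi$ for its value functions, and $J(\pi)=\mathbb E V_1^\pi(s_1)$. Fix a policy $\pi^*$ that is optimal from every state and stage, with values $Q_h^*,V_h^*$.

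In episode $k$, a new user follows a policy $\pi_k$ from a fresh initial state $s_1^k$. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

**Linear Function Approximation.** The learner knows bounded feature maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$.

**Definition 3.1.** The MDP is *linear $Q^\pi$-realizable* if, for every policy $\pi$ and stage $h$, there is $\theta_h^\pi$ such that $Q_h^\pi(s,a)=\langle\phi_h(s,a),\theta_h^\pi\rangle$ for all $(s,a)$.

After a change of coordinates (Lemma D.1), we may assume the following.

**(N)** We have $\|\phi_h\|\le1$, and every function $F$ that is linear in $\phi_h$ has a coefficient vector of norm at most $2d\|F\|_\infty$.

### 3.2 Local Differential Privacy

Before episode $k$, the server uses earlier messages and its own randomness to choose $\pi_k$ and a randomizer $\mathcal M_k$. The user runs $\pi_k$, obtains a trajectory $D$, and sends only $\mathcal M_k(D)$.

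**Definition 3.2.** An algorithm is *$\varepsilon$-LDP* if every randomizer it can choose satisfies $\Pr(\mathcal M_k(D)\in O)\le e^\varepsilon\Pr(\mathcal M_k(D')\in O)$ for all trajectories $D,D'$ and all events $O$.

Throughout, $0<\varepsilon\le1$ and $K\ge2$.

## 4 Algorithm

LDP-CE runs in phases. Each phase explores using the actions that have survived so far, and then discards some of them. Given a failure probability $\alpha\in(0,1)$, set
$$n=\lceil4d\log_2(4dK)\rceil,\qquad L=100nd^2H^2,\qquad \eta=L^{-16},\qquad \iota=\log(4K/\alpha).$$
Phase $m$ uses $\lambda=2^{-m}$, $\sigma=\lambda/\eta$ and $\beta=L^{23}\lambda$.

**Private estimates.** An *experiment* is a distribution over finitely many labels, each of which specifies a policy. Let $F\in\mathbb R^p$ be a function of the label and the trajectory, with a known bound $\|F\|\le G$. To *estimate $\mathbb EF$ to accuracy $\tau$*, the server assigns $\lceil32pG^2\iota/(\varepsilon\tau)^2\rceil$ new users to each coordinate $l$ and draws a label for each user.

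The user sends a random sign with mean $\tanh(\varepsilon/2)\,\mathrm{clip}_{[-1,1]}(F_l/G)$. The server multiplies the average sign by $G/\tanh(\varepsilon/2)$. This is the algorithm's only access to data. The bounds $G$ are listed in the proof of Lemma B.3.

**Active actions.** At the start of a phase we have nonempty sets $\mathcal A_h(s)$ of *active* actions. A policy is active if it uses only these. Let $a_h^0(s)$ be the first active action, let $\pi^0$ be the policy that plays it, and put
$$x_h(s,a)=\phi_h(s,a)-\phi_h(s,a_h^0(s)).$$
By Lemma D.1, choose active actions $a_h^1(s),\dots,a_h^d(s)$ such that every active $x_h(s,a)$ is a combination of the vectors $x_{h,j}(s)=x_h(s,a_h^j(s))$ with coefficients in $[-2,2]$.

**Probes.** A *probe* at stage $h$ is a triple $(\pi,g,\hat v)$. Here $\pi$ is active, $g:\mathcal S\times[d]\to[-1,1]$, and $\hat v$ estimates
$$v=\mathbb E^\pi\sum_{j=1}^d g(s_h,j)\,x_{h,j}(s_h)\tag{1}$$
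to accuracy $\lambda$. The current list of probes at stage $h$ defines
$$\Lambda_h=\lambda^2I+\sum_i\hat v_i\hat v_i^\top,\qquad z_h=\Lambda_h^{-1/2}x_h,\qquad z_{h,j}=\Lambda_h^{-1/2}x_{h,j},\qquad b_h(s)=\sum_{j=1}^d\|z_{h,j}(s)\|.$$
Thus $\|z_h(s,a)\|\le2b_h(s)$ for active $a$. We call $b_h(s)$ the *width* of $s$. A state is *narrow* if $b_h(s)\le1/\sigma$, and *wide* otherwise. An active policy is *safe* if it plays $a_h^0(s)$ at every wide state.

**Audits.** To *audit* a policy $\pi$, go through all $h\in[H]$ and $l\in[d]$. Estimate (1) to accuracy $\lambda$ with $g(s,j)=\mathrm{sign}\langle e_l,z_{h,j}(s)\rangle$. If $\|\Lambda_h^{-1/2}\hat v\|>1$, the audit *fails*, and $(\pi,g,\hat v)$ is added to the list at stage $h$. Auditing an experiment means auditing each of its policies.

**Randomized experiments.** Pad the list at stage $t$ to length $n$ with dummy probes $(\pi^0,0,0)$. For an active policy $\pi$, the experiment $\mathsf E_t(\pi)$ draws $(i,j,\zeta)$ uniformly from $[n]\times[d]\times\{\pm1\}$. It follows the policy of probe $i$ before stage $t$. At stage $t$ it plays $a_t^j(s_t)$ if $\zeta=1$, and $a_t^0(s_t)$ otherwise. It then follows $\pi$. Its *instrument* is
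$$\psi=\zeta\,g_i(s_t,j)\,\Lambda_t^{-1/2}\hat v_i.$$

The experiment $\mathsf D_h$ draws $t$ uniformly from $\{0,\dots,h-1\}$. Its instrument $\Psi\in\mathbb R\oplus(\mathbb R^d)^{h-1}$ is zero outside block $t$. If $t\ge1$, it runs $\mathsf E_t(\pi^0)$, and block $t$ equals $\psi$. If $t=0$, it runs $\pi^0$, and block $0$ equals $1/(2nd)$. Both $\psi$ and $\Psi$ have norm at most one.

**Calibration.** Define $\xi_{h,j}(s)\in\mathbb R^{2d}$ to be $(z_{h,j}(s),0)$ at narrow states and $(0,x_{h,j}(s)/\sigma)$ at wide states. With the convention $0/0=0$, put
$$X_h(s)=\sum_{j=1}^d\frac{\xi_{h,j}(s)\xi_{h,j}(s)^\top}{\|\xi_{h,j}(s)\|},\qquad\text{so that}\qquad \mathrm{tr}X_h(s)\le2d\min\{b_h(s),1/\sigma\}.\tag{2}$$
The procedure $\mathrm{Calibrate}(h)$ builds a predictor $y(s_h)$ of $\Psi$. Starting from $y\equiv0$, it repeats two steps.

1. Estimate $E=\mathbb E_{\mathsf D_h}[X_h(s_h)\otimes\bar y(s_h)\otimes(\Psi-y(s_h))]$ to accuracy $\eta/4$. If $\|\hat E\|\le3\eta/4$, return $y$.
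2. Otherwise define $\delta(s)$ by
$$\langle\delta(s),v\rangle=\frac{\langle\hat E,\,X_h(s)\otimes\bar y(s)\otimes v\rangle}{\|\hat E\|\,\mathrm{tr}X_h(s)}\quad\text{for all }v.$$
Replace $y(s)$ by the projection of $y(s)+\eta\,\delta(s)/(16d^2)$ onto the unit ball.

**Planning.** The procedure $\mathrm{Plan}(h,y)$ takes a fixed vector $y=(y_0,\dots,y_{h-1})$ with $\|y\|\le1$. It starts from $\hat\pi=\pi^0$ and does the following for $t=h-1,\dots,1$.

1. Audit $\mathsf E_t(\hat\pi)$.
2. Put $Y_t=\sum_{t<t'<h}\langle y_{t'},z_{t'}(s_{t'},a_{t'})\rangle$. Estimate $\mathbb E_{\mathsf E_t(\hat\pi)}[2nd\,\psi Y_t]$ to accuracy $\eta$, and add $y_t$ to obtain $\hat q_t$.
3. At narrow states, let $\hat\pi_t(s)$ maximize $\langle\hat q_t,z_t(s,a)\rangle$ over active $a$.

Finally, it audits the safe policy $\hat\pi$. Planning affects the rest of the algorithm only through its audits.

---

**Algorithm 1: LDP-CE**

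Initialize $\mathcal A_h(s)=\mathcal A$. For $m=1,2,\dots$, until $K$ users have been served:

1. Empty all probe lists.
2. For $h=1,\dots,H$:
   - (a) Audit $\mathsf D_h$, and let $y=\mathrm{Calibrate}(h)$.
   - (b) Estimate $S=\mathbb E_{\mathsf D_h}[X_h(s_h)\otimes\bar y(s_h)\otimes\bar y(s_h)]$ to accuracy $\eta$.
   - (c) Find at most $L^2$ *synthetic points* $(X^i,y^i)$, with $X^i\succeq0$ and $\|y^i\|\le1$, such that $\|\sum_iX^i\otimes\bar y^i\otimes\bar y^i-\hat S\|\le2\eta$.
   - (d) Run $\mathrm{Plan}(h,y^i)$ for every $i$.
3. Set $\hat\pi=\pi^0$. For $t=H,\dots,1$:
   - (a) Audit $\mathsf E_t(\hat\pi)$.
   - (b) Let $\hat q_t$ estimate $\mathbb E_{\mathsf E_t(\hat\pi)}[2nd\,\psi\sum_{t'\ge t}r_{t'}(s_{t'},a_{t'})]$ to accuracy $\lambda$.
   - (c) At every state, let $\hat\pi_t(s)$ maximize $\langle\hat q_t,z_t(s,a)\rangle$ over active $a$.
4. For all $t$ and $s$, keep an active action $a$ if and only if $\langle\hat q_t,z_t(s,\hat\pi_t(s))-z_t(s,a)\rangle\le4\beta b_t(s)$.

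Whenever an audit fails, return to the start of Step 2 with the enlarged list. If a list would exceed $n$ probes, or Step 2(c) is infeasible, use $\pi^0$ and a constant message from then on.

---

No step enumerates the state space. A user evaluates all state-dependent objects on her own trajectory, using parameters published by the server.

**Comparison with related algorithms.** Liao et al. (2021) add noise to a Gram matrix. We instead privatize the first moments (1) and square them afterwards, so the regularizer is the square of the estimation error.

Several components are borrowed. The backward loops are policy search by dynamic programming (Bagnell et al., 2003). Restarting on poor coverage appears in Yin et al. (2022), and statewise elimination in Ke et al. (2026). Safe policies resemble the truncated policies of Mhammedi et al. (2023). Calibration is a weighted form of multicalibration boosting (Hébert-Johnson et al., 2018; Gopalan et al., 2022), and private synthetic data were studied by Blum et al. (2008). The new step is to use a synthetic copy of a calibrated predictor as the source of exploration rewards.

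## 5 Main Results

This section states the guarantees. All proofs are in the appendix.

### 5.1 Privacy Guarantees

**Theorem 5.1.** Algorithm 1 is $\varepsilon$-LDP, and each user sends one bit.

This statement makes no assumption about the MDP.

### 5.2 Regret Upper Bound

**Theorem 5.2.** There is an absolute constant $c$ with the following property. In every linear $Q^\pi$-realizable MDP, with probability at least $1-\alpha$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le\big(dH\log(4K/\alpha)\big)^c\,\frac{\sqrt K}{\varepsilon}.$$
On the same event, every policy $\pi$ that is still active at the end satisfies
$$J(\pi^*)-J(\pi)\le\frac{(dH\log(4K/\alpha))^c}{\varepsilon\sqrt K}.$$

The core of the proof is a coverage statement. Call $s$ *live* at stage $h$ if $Q_h^\pi(s,a)\ne Q_h^\pi(s,a_h^0(s))$ for some policy $\pi$ and some active $a$. Call $f:\mathcal S\to\mathbb R$ *admissible* at stage $h$ if it is bounded and vanishes off the live states.

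**Lemma 5.3 (Coverage).** Suppose that all estimates meet their accuracy and that Step 2 finishes without a failed audit. If $f$ is admissible at stage $h$ and $|f|\le\kappa b_h$, then every active policy $\pi$ satisfies
$$|\mathbb E^\pi f(s_h)|\le L^7\kappa+L^{22}\lambda\|f\|_\infty.$$

Thus polynomially many audits control all active policies, including those that were never run.

**Remark 5.4.** The proof gives regret at most $13L^{51}\sqrt{\iota K\log_2K}/\varepsilon$. We have made no attempt to reduce the exponent. The algorithm uses only $\mathrm{poly}(d,H,\log K)$ estimates. Step 2(c) can be solved by exhaustive search in dimension $\mathrm{poly}(d,H)$, and we do not know an efficient method for it. Given normalized features, all other computation is polynomial in $d$, $H$, $|\mathcal A|$ and $K$.

### 5.3 Regret Lower Bound

**Theorem 5.5.** Let $d\ge8$ and $H\ge4$. For every $\varepsilon$-LDP algorithm, there is a linear $Q^\pi$-realizable MDP in which
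$$\mathbb E\,\mathrm{Regret}(K)=\Omega\big(\min\{HK,\ dH^2\sqrt K/\varepsilon\}\big).$$

**Remark 5.6.** Theorems 5.2 and 5.5 agree in $K$ and $\varepsilon$ up to logarithms, but are far apart in $d$ and $H$. The hard instance is tabular. A tabular bound of the same order, for a fixed randomizer and time-homogeneous dynamics, appears in arXiv:2612.20637.

## 6 Conclusion and Future Work

Linearity of the action values suffices for locally private RL at the rate $\sqrt K/\varepsilon$, with one bit per user. The main remaining questions are whether the server can run in polynomial time and what the correct powers of $d$ and $H$ are. Our proof also uses exact realizability and i.i.d. initial states. The setting of Liao et al. (2021), with linear mixture transitions and adversarial initial states, is incomparable to ours and is not covered by Theorem 5.2.

## Appendix A. Proof of the Privacy Guarantee

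*Proof of Theorem 5.1.* Put $\rho=\tanh(\varepsilon/2)$. For every label and trajectory, each sign has probability between $(1-\rho)/2$ and $(1+\rho)/2$. The ratio of these numbers is $e^\varepsilon$. A constant message is trivially private. ∎

## Appendix B. Proofs of Regret Upper Bound

### B.1 Accuracy and Length of a Phase

Conditionally on the past, Hoeffding's inequality shows that one coordinate of an estimate has error above $\tau/\sqrt p$ with probability at most $2e^{-\iota}$. Here we use $\tanh(\varepsilon/2)\ge\varepsilon/4$. At most $K$ coordinates are ever estimated. Hence, with probability at least $1-\alpha/2$, every completed estimate meets its accuracy. We work on this event throughout.

One audit in phase $m$ uses more than $4^m$ users. Therefore every phase that is started has $\lambda\ge1/K$, and there are at most $\log_2K$ phases.

**Lemma B.1.** Each stage acquires at most $n$ probes in a phase. If a policy $\pi$ passes its audit, then $\mathbb E^\pi b_h(s_h)\le2d$ for all $h$.

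*Proof.* Each new probe at least doubles $\det\Lambda_h$ and has $\|\hat v\|\le3d$. After $qd$ probes, comparing determinant and trace gives $2^q\le1+9d^2q/\lambda^2$. If $q\ge4$, then $q\le2^{q/2}$, so $2^{q/2}\le10d^2/\lambda^2$. In every case $qd\le4d\log_2(4d/\lambda)\le n$.

Suppose that $\pi$ passes. Since $\Lambda_h\succeq\lambda^2I$, the vector $v$ associated with $(h,l)$ satisfies $\|\Lambda_h^{-1/2}v\|\le2$. The $l$-th coordinate of $\Lambda_h^{-1/2}v$ is $\mathbb E^\pi\sum_j|\langle e_l,z_{h,j}(s_h)\rangle|$. Summing over $l$ proves the claim. ∎

**Lemma B.2.** $\mathrm{Calibrate}(h)$ makes at most $128d^4/\eta^2$ updates, and Step 2(c) is feasible. The outputs satisfy
$$\big\|\mathbb E_{\mathsf D_h}[X_h\otimes\bar y\otimes(\Psi-y)]\big\|\le\eta,\qquad \Big\|\sum_iX^i\otimes\bar y^i\otimes\bar y^i-S\Big\|\le3\eta.\tag{3}$$

*Proof.* The experiment $\mathsf D_h$ has passed its audit, so (2) gives $\mathbb E_{\mathsf D_h}\mathrm{tr}X_h\le4d^2$. Consider
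$$\Phi=\mathbb E_{\mathsf D_h}\big[\mathrm{tr}X_h\cdot\|\Psi-y\|^2\big],$$
which is initially at most $4d^2$. At an update, $\|\delta(s)\|\le\sqrt2$, because $\|X_h\|\le\mathrm{tr}X_h$. Moreover,
$$\mathbb E_{\mathsf D_h}\big[\mathrm{tr}X_h\cdot\langle\delta,\Psi-y\rangle\big]=\frac{\langle\hat E,E\rangle}{\|\hat E\|}\ge\frac\eta2.$$
Projection onto the unit ball cannot increase the distance to $\Psi$. With step size $\gamma=\eta/(16d^2)$, the potential therefore drops by at least $\gamma\eta-8d^2\gamma^2=\eta^2/(32d^2)$. This bounds the number of updates. The stopping rule gives the first inequality in (3).

The tensor $S$ lies in the closure of the convex cone generated by the tensors $X\otimes\bar y\otimes\bar y$ with $X\succeq0$ and $\|y\|\le1$. Hence some element of this cone is at distance less than $2\eta$ from $\hat S$. The ambient dimension is at most $4d^2(dH+1)^2\le L^2$, so Carathéodory's theorem writes that element with at most $L^2$ terms. The triangle inequality gives the second inequality in (3). ∎

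**Lemma B.3.** Phase $m$ has at most $33L^{40}\iota\,4^m/\varepsilon^2$ episodes.

*Proof.* The estimates use the following bounds and accuracies.

| Estimate | $G$ | $\tau$ |
|---|---|---|
| Audit | $2d$ | $\lambda$ |
| Calibration | $6d/\sigma$ | $\eta/4$ |
| Step 2(b) | $4d/\sigma$ | $\eta$ |
| Planning | $4ndH/\sigma$ | $\eta$ |
| Step 3(b) | $2ndH$ | $\lambda$ |

The planning bound holds because a safe continuation has $\|z_{t'}(s_{t'},a_{t'})\|\le2/\sigma$. Since $\sigma\eta=\lambda$, we always have $G/\tau\le L/\lambda$. Also $p\le L^2$. One estimate therefore uses at most $33L^6\iota/(\varepsilon\lambda)^2$ users.

By Lemma B.1, Step 2 is started at most $nH+1$ times. Each pass through Steps 2 and 3 makes at most $130d^4HL^{32}$ estimates in calibration and Step 2(b). It also audits at most $3HL^3$ policies, and these audits and the regressions take at most $L^4$ estimates. The whole phase thus uses at most $L^{34}$ estimates. ∎

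### B.2 Linear Structure on Live States

From now on, fix a pass in which Step 2 finishes without a failed audit. The matrices $\Lambda_h$ are constant during this pass, and Lemma B.1 applies to every policy audited in it.

Let $\mathcal F_h$ be the span of the functions $Q_h^\pi$ over all policies, and define the unknown subspace
$$W_h=\{w\in\mathbb R^d:\langle\phi_h,w\rangle\in\mathcal F_h\}.$$
If $s$ is not live and $a$ is active, then
$$x_h(s,a)\perp W_h\qquad\text{and}\qquad z_h(s,a)\perp\Lambda_h^{1/2}W_h.\tag{4}$$
The next lemma is the exact-realizability form of an observation of Weisz et al. (2023).

**Lemma B.4.** Let $f$ be admissible at stage $h$, let $\pi$ be a policy, and let $t<h$. There is $w\in W_t$ with $\|w\|\le2d\|f\|_\infty$ such that
$$\mathbb E^\pi[f(s_h)\mid s_t=s,a_t=a]=\langle\phi_t(s,a),w\rangle\quad\text{for all }(s,a).$$

*Proof.* Fix a live state $s'$, witnessed by a policy $\pi'$ and an action $a'$. Take two policies that follow $\pi$ before stage $h$ and $\pi'$ after stage $h$. At stage $h$, let them differ only at $s'$, where they play $a'$ and $a_h^0(s')$ respectively. The difference of their functions $Q_t$ is a nonzero multiple of $\Pr^\pi(s_h=s'\mid s_t=\cdot,a_t=\cdot)$. This probability therefore belongs to $\mathcal F_t$.

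The space $\mathcal F_t$ is finite-dimensional, so it is closed under pointwise limits. Summing over $s'$ with weights $f(s')$ shows that the conditional expectation belongs to $\mathcal F_t$. It is bounded by $\|f\|_\infty$, and (N) supplies $w$. ∎

**Lemma B.5.** Let $Y$ be a bounded function of the trajectory from stage $t$ onward. Suppose that $\mathbb E^\pi[Y\mid s_t=s,a_t=a]=\langle\phi_t(s,a),w\rangle$ for an active policy $\pi$. Then
$$\big\|2nd\,\mathbb E_{\mathsf E_t(\pi)}[\psi Y]-\Lambda_t^{1/2}w\big\|\le2\sqrt n\,\lambda\|w\|.$$

*Proof.* Averaging over $(i,j,\zeta)$ gives
$$2nd\,\mathbb E_{\mathsf E_t(\pi)}[\psi Y]=\sum_i\Lambda_t^{-1/2}\hat v_i\langle v_i,w\rangle=\Lambda_t^{1/2}w-\lambda^2\Lambda_t^{-1/2}w+\sum_i\Lambda_t^{-1/2}\hat v_i\langle v_i-\hat v_i,w\rangle.$$
The second term has norm at most $\lambda\|w\|$. The matrix with columns $\Lambda_t^{-1/2}\hat v_i$ has operator norm at most one, so the last term has norm at most $\sqrt n\lambda\|w\|$. ∎

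Define
$$U_h=\mathbb R\oplus\bigoplus_{t<h}\Lambda_t^{1/2}W_t,\qquad \mu_h^\pi=\big(1,\ \mathbb E^\pi z_1(s_1,a_1),\dots,\mathbb E^\pi z_{h-1}(s_{h-1},a_{h-1})\big).$$
Let $\Pi_h$ be the orthogonal projection onto $U_h$, let $\Pi_h^\perp=I-\Pi_h$, and put
$$\Gamma=\max_{h\in[H]}\ \sup_{\pi\text{ safe}}\|\Pi_h\mu_h^\pi\|.$$
This quantity is finite because the $z_t$ are bounded. We will show that it is polynomially bounded.

**Lemma B.6.** For every $f$ admissible at stage $h$, there is $u(f)\in U_h$ such that, for all active $\pi$,
$$\mathbb E^\pi f(s_h)=\langle u(f),\Pi_h\mu_h^\pi\rangle,\qquad \big\|u(f)-2ndh\,\mathbb E_{\mathsf D_h}[\Psi f(s_h)]\big\|\le L\lambda\|f\|_\infty.\tag{5}$$
If in addition $|f|\le\kappa b_h$ and $\pi$ is safe, then
$$|\mathbb E^\pi f(s_h)|\le L\Gamma\big(\kappa+\lambda\|f\|_\infty\big).\tag{6}$$

*Proof.* Take $w_t$ from Lemma B.4 with the policy $\pi^0$, and set
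$$u(f)=\big(\mathbb E^{\pi^0}f(s_h),\ \Lambda_1^{1/2}w_1,\dots,\Lambda_{h-1}^{1/2}w_{h-1}\big).$$
Lemma D.2 gives $\mathbb E^\pi f-\mathbb E^{\pi^0}f=\sum_{t<h}\mathbb E^\pi\langle w_t,x_t(s_t,a_t)\rangle$. This is the identity in (5).

In the second part of (5), block $0$ has no error. By Lemma B.5, each other block has error at most $4d\sqrt n\lambda\|f\|_\infty$, and $4d\sqrt{nH}\le L$.

Finally, $\|2ndh\,\mathbb E_{\mathsf D_h}[\Psi f]\|\le4nd^2H\kappa\le L\kappa$ by Lemma B.1. Together with (5), this gives (6). ∎

### B.3 Proof of Lemma 5.3

We first show that planning is accurate for rewards close to $U_h$.

**Lemma B.7.** If $\mathrm{Plan}(h,y)$ was completed in the pass, then every safe policy $\pi$ satisfies
$$\langle y,\Pi_h\mu_h^\pi\rangle\le L+L^3\Gamma\big(\|\Pi_h^\perp y\|+\eta\big).$$

*Proof.* Put $u=\Pi_hy$ and $e=\|\Pi_h^\perp y\|$. Let $\hat\pi$ be the policy produced. Consider the rewards $\langle u_t,z_t(s,a)\rangle$ at stages $t<h$, and let $Y_t^u$ denote $Y_t$ with $u$ in place of $y$.

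By (4), each function $s\mapsto\langle u_{t'},z_{t'}(s,\hat\pi_{t'}(s))\rangle$ is admissible. It is bounded by $2/\sigma$ because $\hat\pi$ is safe. Lemma B.4 therefore gives
$$\mathbb E^{\hat\pi}[Y_t^u\mid s_t,a_t]=\langle\phi_t(s_t,a_t),w_t\rangle,\qquad w_t\in W_t,\qquad\|w_t\|\le4dH/\sigma.$$
Set $q_t=u_t+\Lambda_t^{1/2}w_t\in\Lambda_t^{1/2}W_t$. Up to a function of $s$, the action value of $\hat\pi$ for these rewards is $\langle q_t,z_t(s,a)\rangle$.

The experiment $\mathsf E_t(\hat\pi)$ passed its audit, so $\mathbb E|Y_t-Y_t^u|\le4dHe$ under it. Lemma B.5 now yields
$$\|\hat q_t-q_t\|\le e+\eta+8nd^2He+8d\sqrt nH\eta\le L(e+\eta).$$

Define $f_t(s)=0$ at wide states. At narrow states, define
$$f_t(s)=\max_{a\in\mathcal A_t(s)}\langle q_t,z_t(s,a)-z_t(s,\hat\pi_t(s))\rangle.$$
This function is admissible by (4). Since $\hat\pi_t$ is greedy for $\hat q_t$ at narrow states,
$$0\le f_t\le4L(e+\eta)\min\{b_t,1/\sigma\}.$$
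Hence (6) gives $\mathbb E^\pi f_t(s_t)\le8L^2\Gamma(e+\eta)$. The policies $\pi$ and $\hat\pi$ agree at wide states, so Lemma D.2 gives
$$\langle u,\mu_h^\pi-\mu_h^{\hat\pi}\rangle\le\sum_{t<h}\mathbb E^\pi f_t(s_t)\le L^3\Gamma(e+\eta).$$
Finally, $\hat\pi$ passed its audit, so $\langle u,\mu_h^{\hat\pi}\rangle\le1+4dH\le L$. Since $\langle y,\Pi_h\mu_h^\pi\rangle=\langle u,\mu_h^\pi\rangle$, the lemma follows. ∎

Let $M_h$ be the orthogonal projection of $\mathbb R^{2d}$ onto $\Lambda_h^{1/2}W_h\oplus W_h$. Define
$$\omega_h(s)=\sum_j\|M_h\xi_{h,j}(s)\|,\qquad \chi_h(s)=\langle M_h,X_h(s)\rangle=\sum_j\frac{\|M_h\xi_{h,j}(s)\|^2}{\|\xi_{h,j}(s)\|}.$$
Both functions are admissible by (4), and $0\le\chi_h\le\omega_h\le\mathrm{tr}X_h$. The next lemma is the key step.

**Lemma B.8.** Every safe policy $\pi$ satisfies $\mathbb E^\pi\chi_h(s_h)\le L^3+5L^{-3}\Gamma$.

*Proof.* We drop the subscript $h$ from $\chi$, $M$ and $\Pi$, and write $\mathbb E$ for $\mathbb E_{\mathsf D_h}$. Note that $\|M\|\le\sqrt{2d}$ and $\|\Pi^\perp\|\le\sqrt{dH}$, so $\|M\|\,\|\Pi^\perp\|\le L$.

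*Step 1: the predictor is close to $U_h$ under the weight $\chi$.* Let $(o_l)$ be an orthonormal basis of $U_h^\perp$, and put $f_l(s)=\chi(s)\langle o_l,y(s)\rangle$. The predictor depends only on $s_h$, so $f_l$ is admissible, with $\|f_l\|_\infty\le2d/\sigma$. Since $u(f_l)\perp o_l$, (5) gives
$$|\langle o_l,\mathbb E[\Psi f_l]\rangle|\le\frac{L\eta}{nh}.$$
There are at most $dh\le nh$ basis vectors. Summing over them gives $\mathbb E[\chi\langle\Pi^\perp y,\Psi\rangle]\le L\eta$. Contracting the first tensor in (3) with $M$ and $\Pi^\perp$ gives $|\mathbb E[\chi\langle\Pi^\perp y,\Psi-y\rangle]|\le L\eta$. Therefore
$$\mathbb E\big[\chi\,\|\Pi^\perp y\|^2\big]\le2L\eta.\tag{7}$$

*Step 2: the synthetic points inherit this property.* Put $\chi^i=\langle M,X^i\rangle$. These weights are nonnegative because $X^i\succeq0$. Both $\mathbb E\chi$ and the left side of (7) are linear functionals of $S$. The second inequality in (3) therefore gives
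$$\sum_i\chi^i\le4d^2+3\sqrt{2d}\,\eta\le L,\qquad \sum_i\chi^i\|\Pi^\perp y^i\|^2\le5L\eta.$$
By the Cauchy–Schwarz inequality,
$$\sum_i\chi^i\|\Pi^\perp y^i\|\le L\sqrt{5\eta}.\tag{8}$$

*Step 3: the synthetic points represent $\chi$.* Contract both tensors in (3) with $M$ and with the constant coordinate of $\bar y$. This gives $\|\mathbb E[\chi\Psi]-\sum_i\chi^iy^i\|\le4\sqrt{2d}\,\eta$. Combining with (5),
$$\Big\|u(\chi)-2ndh\sum_i\chi^iy^i\Big\|\le2dL\eta+8ndH\sqrt{2d}\,\eta\le L^2\eta.$$
Now use the identity in (5), apply Lemma B.7 to each $y^i$, and use (8) and $2ndh\le L$:
$$\mathbb E^\pi\chi(s_h)\le L^2\eta\Gamma+L\sum_i\chi^i\Big(L+L^3\Gamma\big(\|\Pi^\perp y^i\|+\eta\big)\Big)\le L^3+5L^5\sqrt\eta\,\Gamma.$$
The claim follows from $\sqrt\eta=L^{-8}$. ∎

**Lemma B.9.** We have $\Gamma\le L^6$. Moreover, $\mathbb E^\pi\omega_h(s_h)\le3L^5$ for every safe $\pi$ and every $h$.

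*Proof.* Let $f(s)$ be the sum of those terms of $\omega_h(s)$ for which $\|M_h\xi_{h,j}\|\le L^{-2}\|\xi_{h,j}\|$. The remaining terms sum to at most $L^2\chi_h(s)$. The function $f$ is admissible, and $f\le2dL^{-2}\min\{b_h,1/\sigma\}$ by (2). Thus (6) and Lemma B.8 give, for safe $\pi$,
$$\mathbb E^\pi\omega_h(s_h)\le L^5+\frac{5+4d}{L}\,\Gamma\le L^5+\frac{\Gamma}{4H}.\tag{9}$$

For safe $\pi$, the projection of $z_t(s,\pi_t(s))$ onto $\Lambda_t^{1/2}W_t$ has norm at most $2\omega_t(s)$. At narrow states this follows from the choice of the actions $a_t^j$, and at wide states the vector is zero. Consequently, (9) implies
$$\Gamma\le1+2HL^5+\Gamma/2.$$
Since $\Gamma$ is finite, $\Gamma\le6HL^5\le L^6$. Substituting $\Gamma\le6HL^5$ into (9) finishes the proof. ∎

*Proof of Lemma 5.3.* Let $\tilde\pi$ be the safe policy that agrees with $\pi$ at narrow states. By (6) and Lemma B.9,
$$|\mathbb E^{\tilde\pi}f(s_h)|\le L^7\big(\kappa+\lambda\|f\|_\infty\big).$$
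Take $w_t\in W_t$ from Lemma B.4 with the policy $\pi$. Lemma D.2 gives
$$\mathbb E^\pi f(s_h)-\mathbb E^{\tilde\pi}f(s_h)=\sum_{t<h}\mathbb E^{\tilde\pi}\big[\mathbf 1\{s_t\text{ is wide}\}\,\langle w_t,x_t(s_t,\pi_t(s_t))\rangle\big].$$
At a wide state, the inner product is at most $2\|w_t\|\sigma\omega_t(s_t)$ in absolute value. By Lemma B.9, the sum is therefore at most
$$12dHL^5\sigma\|f\|_\infty=12dHL^{21}\lambda\|f\|_\infty$$
in absolute value. Adding the two bounds proves the lemma. ∎

### B.4 Proof of Theorem 5.2

**Lemma B.10.** Suppose that $\pi^*$ is active in a completed phase. Then $\pi^*$ survives Step 4, and every surviving policy $\pi$ satisfies $J(\pi^*)-J(\pi)\le L^{31}\lambda$.

*Proof.* Consider the last pass of the phase, and let $\hat\pi$ and $\hat q_t$ be the outputs of Step 3. By (N), choose coefficient vectors $\theta_t^{\hat\pi}$ and $\theta_t^*$ of norm at most $2dH$. Lemma B.5 gives $\|\hat q_t-\Lambda_t^{1/2}\theta_t^{\hat\pi}\|\le L\lambda$. Hence the admissible function
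$$f_t(s)=\max_{a\in\mathcal A_t(s)}Q_t^{\hat\pi}(s,a)-V_t^{\hat\pi}(s)$$
satisfies $0\le f_t\le\min\{H,4L\lambda b_t\}$. By Lemma 5.3, its expectation under any active policy is at most $2HL^{22}\lambda$.

Next we compare $\hat q_t$ with the optimal parameter. Put $Y=(Q_t^*-Q_t^{\hat\pi})(s_t,a_t)$. Since $\pi^*$ is active, Lemma D.2 gives
$$0\le Y\le\mathbb E^{\pi^*}\Big[\sum_{t'>t}f_{t'}(s_{t'})\,\Big|\,s_t,a_t\Big].$$
The experiment $\mathsf E_t(\pi^*)$, which is used only in the analysis, consists of active policies. Under it, $\mathbb EY\le2H^2L^{22}\lambda$. Applying Lemma B.5 to $Y$ with $w=\theta_t^*-\theta_t^{\hat\pi}$, we obtain
$$\|\hat q_t-\Lambda_t^{1/2}\theta_t^*\|\le\big(L+4ndH^2L^{22}+8d\sqrt nH\big)\lambda\le\beta.$$

Thus, for active $a$, the quantity $\langle\hat q_t,z_t(s,a)\rangle$ is within $2\beta b_t(s)$ of $Q_t^*(s,a)-Q_t^*(s,a_t^0(s))$. It follows that Step 4 keeps $\pi_t^*(s)$, and that each kept action has $V_t^*(s)-Q_t^*(s,a)\le8\beta b_t(s)$.

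Let $\mathrm{gap}_t(s)$ be the largest such difference among the kept actions. It is at most $H$. It also vanishes at states that are not live, because there all active actions have the same optimal action value as $\pi_t^*(s)$. So $\mathrm{gap}_t$ is admissible. For a surviving policy $\pi$, Lemmas D.2 and 5.3 give
$$J(\pi^*)-J(\pi)\le\sum_{t=1}^H\mathbb E^\pi\mathrm{gap}_t(s_t)\le H\big(8L^{30}+HL^{22}\big)\lambda\le L^{31}\lambda.\qquad∎$$

*Proof of Theorem 5.2.* By Lemma B.10 and induction, every policy that is active in phase $m$ has suboptimality at most $2L^{31}2^{-m}$. For $m=1$ this is trivial. Every policy that the algorithm runs is active, including those used in failed audits.

Let $N_m$ be the number of episodes in phase $m$. Lemma B.3 and the Cauchy–Schwarz inequality give
$$\sum_{k=1}^K\big(J(\pi^*)-J(\pi_k)\big)\le\sum_m2L^{31}2^{-m}N_m\le\frac{12L^{51}\sqrt\iota}{\varepsilon}\sum_m\sqrt{N_m}\le\frac{12L^{51}\sqrt{\iota K\log_2K}}{\varepsilon}.$$
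Each initial state is independent of the past and of $\pi_k$. By the Azuma–Hoeffding inequality, with probability at least $1-\alpha/2$, the regret exceeds the left side by at most $H\sqrt{2K\iota}$. A union bound proves the regret claim.

If the users run out in phase $m$, Lemma B.3 gives $K\le44L^{40}\iota4^m/\varepsilon^2$. Every active policy then has suboptimality at most $2L^{31}2^{-m}\le14L^{51}\sqrt{\iota/K}/\varepsilon$. ∎

## Appendix C. Proof of Regret Lower Bound

*Proof of Theorem 5.5.* We use a waiting state, as in Domingues et al. (2021). Put $d'=\lfloor d/2\rfloor-3$, $H'=\lfloor H/2\rfloor-1$ and $N=d'H'=\Omega(dH)$. The actions are $\pm1$. There are $d'$ decision states, a waiting state, and two absorbing states called good and bad. One-hot features have dimension at most $d$, so every such MDP is linear $Q^\pi$-realizable.

An episode starts in the waiting state. Regardless of the actions, it enters a uniformly random decision state at a uniformly random stage in $\{2,\dots,H'+1\}$. Index these $N$ pairs of state and stage by $i$.

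For a parameter $\vartheta\in\{\pm1\}^N$, action $a$ at pair $i$ leads to the good state with probability $1/2+a\vartheta_i\Delta$, and to the bad state otherwise. Here
$$\Delta=\min\Big\{\frac12,\ \frac{N}{12\varepsilon\sqrt K}\Big\}.$$
The reward is one in the good state and zero elsewhere. A wrong action at a visited pair therefore costs at least $\Delta H$.

Suppose that $\vartheta$ and $\vartheta'$ differ only at $i$. For any policy, their trajectory laws are at total variation distance $2\Delta/N$. By Lemma D.3 and the chain rule, the KL divergence between the server's transcripts is at most $64K\varepsilon^2\Delta^2/N^2\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

Hence, for uniformly random $\vartheta$, each $\pi_k$ chooses the wrong action at each pair with probability at least $1/4$. The average expected regret is at least $KH\Delta/4$, and some $\vartheta$ attains this value. ∎

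## Appendix D. Auxiliary Lemmas

**Lemma D.1** (Barycentric spanners; Awerbuch and Kleinberg, 2008). A nonempty bounded set in $\mathbb R^d$ contains $d$ vectors, possibly repeated, that express each of its elements with coefficients in $[-2,2]$. For a finite set, such vectors can be found in polynomial time. Consequently, (N) can be arranged by a linear change of features.

*Proof.* Within the span of the set, choose a basis from the set whose absolute determinant is at least half the supremum, and apply Cramer's rule. The algorithm for finite sets is that of Awerbuch and Kleinberg.

For (N), take such a basis among the feature vectors at stage $h$. Replace each feature vector by its coefficient vector divided by $2\sqrt d$, padded with zeros. The new features have norm at most one. A linear function $F$ is represented by $2\sqrt d$ times the vector of its values on the basis, which has norm at most $2d\|F\|_\infty$. ∎

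**Lemma D.2** (Performance difference; Kakade and Langford, 2002). For any bounded rewards and any policies $\pi,\pi'$,
$$V_t^\pi(s)-V_t^{\pi'}(s)=\mathbb E^\pi\Big[\sum_{t'\ge t}\big(Q_{t'}^{\pi'}(s_{t'},a_{t'})-V_{t'}^{\pi'}(s_{t'})\big)\,\Big|\,s_t=s\Big].$$

**Lemma D.3** (Duchi et al., 2018, Theorem 1). If an $\varepsilon$-LDP randomizer maps input laws $P,P'$ to output laws $R,R'$, then $\mathrm{KL}(R,R')\le4(e^\varepsilon-1)^2\,\mathrm{TV}(P,P')^2$.
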